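\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title{Posterior Concentration for Constrained Gaussian Processes\\ by Greedy Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{liu} states prior mass, remaining mass and entropy bounds for a constrained Gaussian process (CGP). The theorem is false as printed, and we give counterexamples. We prove its three conclusions, with their original constants, after correcting two hypotheses: feasibility is required of the approximant of the target, and the threshold on the constant $C$ is changed. The corrected theorem applies in infinite dimension, where the printed one is vacuous. Its sieve is a union of greedily chosen balls, controlled by a sum-of-squares identity and the central limit theorem. This replaces the isoperimetric inequality, the quantile estimates and the packing argument of the standard proof.
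\end{abstract}

\section{The Idea}

A constrained Gaussian process is a reweighted Gaussian measure. Let $\gamma$ be a centred Gaussian measure on a separable Banach space $(\B,\|\cdot\|)$, with reproducing kernel Hilbert space $(\Hk,\|\cdot\|_\Hk)$. Given a Borel weight $w:\B\to[0,1]$, the CGP is the random element $g$ with law
\[
P(dx)=Z^{-1}w(x)\,\gamma(dx),\qquad Z=\int w\,d\gamma>0 .
\]
In \citet{liu} the weight is written $f(\mathcal C\mid x)$ and has the \emph{probit} form $\prod_{i=1}^k\Phi(\ell_i(x)+b_i)$, which softens the linear constraints $\ell_i(x)+b_i\ge0$. Here $\Phi$ is the standard normal distribution function. We allow any weight, and use only that $P\le\gamma/Z$.

The main task in proving posterior concentration is to find a sieve, that is, a set of high prior probability that can be covered by few balls. The usual method writes down a set, bounds its probability, and then counts the balls in a separate argument. We choose the balls directly. Let $S$ be a ball about the origin, and let $A$ be the part of $\B$ not yet covered. We show that some centre $y$ satisfies
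\begin{equation}\label{eq:key}
\gamma\{A\cap(y+2S)\}\ \ge\ \gamma(A)^2\,\gamma(S)^2 .
\end{equation}
Removing this ball from $A$ raises $1/\gamma(A)$ by at least $\gamma(S)^2$. So $J$ balls leave uncovered a mass of at most $1/\{1+J\gamma(S)^2\}$, which bounds the remaining mass and the entropy at once.

Inequality \eqref{eq:key} comes from averaging over $y$. If $X$ and $X'$ are independent with law $\gamma$, then $W=(X-\sqrt3X')/2$ also has law $\gamma$, and
\[
X\in\sqrt3X'+2S\quad\Longleftrightarrow\quad W\in S .
\]
The correlation between $X$ and $W$ is $1/2$. At this value, the required lower bound on $\Pr(X\in A,\,W\in S)$ reduces to completing a square.

\subsection{Notation and Standard Facts}

Write $S_\epsilon=\{x:\|x\|<\epsilon\}$, and $N(\epsilon,B,\|\cdot\|)$ for the least number of balls of radius $\epsilon$ that cover $B$. The following facts are standard \citep{bogachev}. The support of $\gamma$ is the closure $\overline\Hk$ of $\Hk$ in $\B$, and $\gamma$ is log-concave. So for $x\in\overline\Hk$ the function $r\mapsto\log\gamma(x+S_r)$ is finite and concave on $(0,\infty)$, hence continuous, and open and closed balls about $x$ have equal mass. For $h\in\Hk$, with associated measurable linear functional $U_h$, the Cameron--Martin formula and the symmetry of $S_\epsilon$ give
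\begin{equation}\label{eq:shift}
\gamma(h+S_\epsilon)=e^{-\|h\|_\Hk^2/2}\int_{S_\epsilon}\cosh U_h\,d\gamma\ \ge\ e^{-\|h\|_\Hk^2/2}\,\gamma(S_\epsilon).
\end{equation}
This is the shifted-ball inequality \citep[see][]{kll}. We need it only for the prior mass bound.

\section{Posterior Concentration}

\subsection{Feasibility Condition}

\begin{definition}[$\epsilon$-feasibility]\label{def:feas}
A point $x\in\overline\Hk$ is \emph{$\epsilon$-feasible} if the $\gamma$-average of $w$ over $x+S_\epsilon$ is at least its $\gamma$-average over $S_\epsilon$. Equivalently,
\begin{equation}\label{eq:feas}
\frac{P(x+S_\epsilon)}{\gamma(x+S_\epsilon)}\ \ge\ \frac{P(S_\epsilon)}{\gamma(S_\epsilon)} .
\end{equation}
\end{definition}

This is Definition 1 of \citet{liu}. For a target $g^*\in\overline\Hk$, the concentration function is
\[
\psi_{g^*}(\epsilon)=\inf_{h\in\Hk,\ \|h-g^*\|\le\epsilon}\|h\|_\Hk^2-\log P(\|g\|\le\epsilon).
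\]
The infimum runs over a nonempty closed convex subset of $\Hk$, so it has a unique minimizer. At $\epsilon=\epsilon_n$ we call this minimizer the \emph{approximant} $\hat g_n$. The three conditions of interest are
\begin{align}
P(\|g-g^*\|<2\epsilon_n)&\ge e^{-n\epsilon_n^2},\tag{I}\label{I}\\
P(g\notin B_n)&\le e^{-Cn\epsilon_n^2},\tag{II}\label{II}\\
\log N(2\epsilon_n,B_n,\|\cdot\|)&\le 2Cn\epsilon_n^2.\tag{III}\label{III}
\end{align}
Theorem 1 of \citet{liu} asserts that they hold for some measurable $B_n$ whenever $\psi_{g^*}(\epsilon_n)\le n\epsilon_n^2$, the target $g^*$ is $\epsilon_n$-feasible, and
\begin{equation}\label{eq:old}
C\ge1,\qquad e^{-Cn\epsilon_n^2}<\frac12\,\frac{E\,w(g)}{E\|g\|_\Hk^2\vee1}.
\end{equation}
In that statement the expectations refer to $P$, while in its proof they refer to $\gamma$. If $\Hk$ is infinite-dimensional, then $\gamma(\Hk)=P(\Hk)=0$, so $\|g\|_\Hk=\infty$ almost surely and no $C$ satisfies \eqref{eq:old} under either reading. In finite dimension the assertion fails.

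\begin{proposition}[Counterexamples to the printed statement]\label{prop:false}
\leavevmode
\begin{itemize}
\item[(a)] For each $R\ge2$ there is an $n$ with the following property. For each $\delta>0$, some probit CGP and target satisfy all the printed hypotheses, under both readings and with $\epsilon_n=1$, yet $P(\|g-g^*\|<R\epsilon_n)<\delta$.
\item[(b)] With the expectations in \eqref{eq:old} taken under $P$, some probit CGP satisfies all the printed hypotheses with $g^*=0$ and $C=1$, yet no set satisfies both \eqref{II} and \eqref{III}.
\item[(c)] With the expectations taken under $\gamma$, the failure in (b) occurs for a non-probit weight with values in $(0,1]$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{sec:counter}.
\end{proof}

By (a), no enlargement of the constants in \eqref{I} rescues it. The original proof assumes that $g^*$ is feasible but applies the assumption to $\hat g_n$. We therefore place the assumption on $\hat g_n$, and also give a variant that keeps it on $g^*$.

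\subsection{Posterior Concentration for General CGP Prior}

\begin{theorem}[Corrected conditions for posterior consistency]\label{thm:main}
Let $g$ be a CGP with any Borel weight $w:\B\to[0,1]$ and normalizer $Z>0$. Let $g^*\in\overline\Hk$, and let $\epsilon_n>0$ satisfy $\psi_{g^*}(\epsilon_n)\le n\epsilon_n^2$.
\begin{itemize}
\item[(a)] If $\hat g_n$ is $\epsilon_n$-feasible, then \eqref{I} holds. If instead $g^*$ is $2\epsilon_n$-feasible, then \eqref{I} holds with $Ze^{-2n\epsilon_n^2}$ on the right.
\item[(b)] For every $C>0$ there is a Borel set $B_n$ that satisfies \eqref{II} and
\begin{equation}\label{eq:entropy}
\log N(2\epsilon_n,B_n,\|\cdot\|)\le(C+2)\,n\epsilon_n^2+3\log(1/Z).
\end{equation}
In particular, $B_n$ satisfies \eqref{III} whenever $e^{-(C-2)n\epsilon_n^2}\le Z^3$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices \ref{sec:main} and \ref{sec:lemma}.
\end{proof}

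Part (b) needs no feasibility. For a fixed prior with $n\epsilon_n^2\to\infty$, it gives \eqref{II} and \eqref{III} for every $C>2$ and all large $n$. This suffices for the contraction theorem of \citet{ggv}, where $C$ is taken large. Under \eqref{eq:old} with Gaussian expectations, $\log(1/Z)<Cn\epsilon_n^2$, so the bound in \eqref{eq:entropy} is at most $6Cn\epsilon_n^2$ over the whole printed range of $C$.

The same construction reaches $1\le C\le2$ if \eqref{eq:key} is sharpened by a theorem of \citet{nt}. This supplement is not elementary, and Theorem \ref{thm:main} does not depend on it.

\begin{proposition}[Small values of $C$]\label{prop:small}
In the setting of Theorem \ref{thm:main}, if $C\ge1$ and $e^{-Cn\epsilon_n^2}\le Z^5/27$, then some Borel set $B_n$ satisfies \eqref{II} and \eqref{III}.
\end{proposition}
\begin{proof}
See Appendix \ref{sec:small}.
\end{proof}

One case of the printed claim about \eqref{II} and \eqref{III} is neither proved nor refuted here. It concerns finite-dimensional probit priors for which \eqref{eq:old} holds with Gaussian expectations but $e^{-Cn\epsilon_n^2}>Z^5/27$. There we guarantee $6C$ in place of $2C$. By Proposition \ref{prop:false}(c), a proof of $2C$ would have to use more about the weight than $0<w\le1$.

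The closest earlier result is Theorem 2.1 of \citet{vvz}, for $w=1$. Its proof is the simplest valid one known to us, and its sieve transfers to a CGP through $P\le\gamma/Z$; \citet{bl} build on it for constrained deep Gaussian priors. That proof enlarges a ball of $\Hk$ by $S_{\epsilon_n}$ and bounds the remaining mass by the Gaussian isoperimetric inequality. It then tunes the radius by normal quantile estimates and counts balls by the packing argument of \citet{kl}. The outcome is entropy $6Cn\epsilon_n^2$ at radius $3\epsilon_n$. Our argument has none of these steps, and for $w=1$ it gives $(C+2)n\epsilon_n^2$ at radius $2\epsilon_n$. The argument of \citet{liu} also avoids isoperimetry, but its sieve lies inside $\Hk$ and so has probability zero in infinite dimension.

The ingredients of our proof are known. Inequality \eqref{eq:rh} below is a special case of the reverse hypercontractivity of \citet{borell}, in the two-function form of \citet[Corollary 3.3]{morss}. We prove it in full by the classical route of two points, products and the central limit theorem. \citet{lvv} use reverse hypercontractivity in place of concentration in converse coding theorems. \citet{dfms} and \citet{dl} relate covers by random balls to small ball probabilities, by way of isoperimetry. Greedy covering is a standard device \citep{lovasz}. Our contribution is to combine these through \eqref{eq:key}, by observing that doubling the radius corresponds to correlation $1/2$, where the two-point inequality is a sum of squares.

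\appendix

\section{Derivation}\label{sec:counter}

This appendix constructs the counterexamples, all with $\epsilon_n=1$. The proofs in Appendix \ref{sec:proof} do not use it.

\subsection{Derivation for Proposition \ref{prop:false}(a)}

Give $\B=\R^{d+1}$ the supremum norm. Let $\xi,\eta_1,\dots,\eta_d$ be independent standard normal variables and put $\tau=(8\log d)^{-1/2}$. Let $\gamma$ be the nondegenerate law of
\[
X_0=4R\xi,\qquad X_i=-\xi/2+\tau\eta_i\quad(1\le i\le d).
\]
As $d\to\infty$, we have $\max_i\tau|\eta_i|\to1/2$ and $\min_i\tau\eta_i\to-1/2$ in probability. Take
\[
g^*=(4R,\tfrac12,\dots,\tfrac12),\qquad K=\{x:\min_i x_i\ge-\tfrac34\},\qquad w(x)=\prod_{i=0}^d\Phi\{a(x_i+\tfrac34)\}.
\]
The point $h=(4R,-\frac12,\dots,-\frac12)$ corresponds to $\xi=1$ and $\eta=0$. So $\|h\|_\Hk=1$, and also $\|h-g^*\|=1$. Put $c=\frac12\Pr\{|\xi|\le1/(8R)\}$ and fix an integer $n\ge1+\log(1/c)$, which depends only on $R$.

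If $|\xi|\le1/(8R)$ and $\max_i\tau|\eta_i|\le5/8$, then $\|X\|<3/4$, so $X\in K\cap S_1$. On the other hand, $X\in g^*+S_R$ forces $\xi>3/4$, and then $X\in K$ forces $\min_i\tau\eta_i>-3/8$. We can therefore fix $d$ so large that
\[
\gamma(K\cap S_1)>c,\qquad \gamma\{K\cap(g^*+S_R)\}<c\delta .
\]
As $a\to\infty$, $w\to1_K$ almost everywhere, so $P\to\gamma(\cdot\mid K)$ in total variation. For large $a$ this gives $P(g^*+S_R)<\delta$ and $P(S_1)>c$, and the latter implies $\psi_{g^*}(1)\le n$.

It remains to check feasibility. The average of $w$ over $S_1$ tends to $\gamma(K\mid S_1)$, which is less than $1$ because $\gamma$ has a positive density. On $g^*+S_1$ we have $w\ge\Phi(a/4)^{d+1}\to1$. So $g^*$ is $1$-feasible for large $a$, even in the almost-sure sense of the appendix of \citet{liu}. Finally, both expectations in \eqref{eq:old} are positive and finite under either reading, so \eqref{eq:old} holds for large $C$. \qed

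\subsection{Derivation for Proposition \ref{prop:false}(b)}

The target $g^*=0$ is always feasible, and $\psi_0(1)=-\log P(S_1)$. We first exhibit the failure for a Laplace law, and then approximate that law by a CGP.

Let $n$ be even, let $m=3n/2$, and let $\lambda$ have density $2^{-m}e^{-|v|_1}$ on $\R^m$. The $\ell_1$-ball of radius $rm$ about the origin has volume $(2rm)^m/m!$. This volume times the smallest density on the ball is
\[
p(r)=e^{-rm}(rm)^m/m!=\exp\{-m(r-1-\log r)+o(m)\}.
\]
We have $r-1-\log r<2/3$ at both $r=1/4$ and $r=2$, and $e^{4/3}<4$. So we can fix $n$ with
\[
p(1/4)>e^{-n},\qquad p(2)/2>e^{-n},\qquad e^{2n}4^{-m}\le1/2 .
\]
The first inequality gives $\lambda(|v|_1<m/4)>e^{-n}$. By the third, a union of at most $e^{2n}$ $\ell_1$-balls of radius $m/2$ covers at most half the volume of the ball of radius $2m$. Its complement therefore has $\lambda$-mass at least $p(2)/2>e^{-n}$.

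Now let $\B=\R^d$ with $d\ge2m$, and write $x'$ for the first $m$ coordinates of $x$. Take $\gamma=N(0,\sigma^2I)$ with $\sigma>d$, and
\[
\|x\|=\max\Big\{\frac{4|x'|_1}{m},\ \frac{|x|_1}{2d}\Big\},\qquad
w(x)=\prod_{\theta\in\{-1,1\}^d}\Phi\{a(d-\theta^\top x)\}.
\]
Let $K=\{x:|x|_1\le d\}$. We take three successive limits, each in total variation.
\begin{itemize}
\item As $a\to\infty$, $P$ tends to $\gamma(\cdot\mid K)$. Also $E_Pw\to1$, and $E_P\|g\|_\Hk^2$ has a limit of at most $d^2/\sigma^2<1$. So \eqref{eq:old} holds with $C=1$ for large $a$.
\item As $\sigma\to\infty$, $\gamma(\cdot\mid K)$ tends to the uniform law on $K$.
\item Under that law, $x'$ has density proportional to $(1-|x'|_1/d)_+^{d-m}\le e^{-|x'|_1/2}$. By dominated convergence, its law tends to $\lambda$ as $d\to\infty$.
\end{itemize}
Choose $d$, $\sigma$ and $a$ large, in that order. Then $P(S_1)>e^{-n}$, so all the printed hypotheses hold. A ball of radius $2$ in $\B$ projects into an $\ell_1$-ball of radius $m/2$. Hence every $B_n$ satisfying \eqref{III} has $P(B_n^c)>e^{-n}$, contrary to \eqref{II}. \qed

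\subsection{Derivation for Proposition \ref{prop:false}(c)}

Let $\B=\R$, $\gamma=N(0,1)$ and $\delta=e^{-n}$, with $n$ large. Define $r$ by $\gamma\{(-r,r)\}=4\delta^2$, and put $\|x\|=|x|/r$. Take $w=1$ on $S_1$ and $w=3\delta$ elsewhere. Then $3\delta\le Z\le4\delta$, $P(S_1)\ge\delta$ and $E_\gamma\|g\|_\Hk^2=1$. So the printed hypotheses hold with $g^*=0$ and $C=1$.

Since $P\ge\frac34\gamma$, condition \eqref{II} gives $\gamma(B_n^c)\le4\delta/3$. This forces the Lebesgue measure of $B_n$ to tend to infinity with $n$. Condition \eqref{III} bounds that measure by $4r\delta^{-2}=O(1)$. \qed

\section{Proof}\label{sec:proof}

\subsection{Proof for Theorem \ref{thm:main}}\label{sec:main}

The sieve rests on one lemma, proved in Appendix \ref{sec:lemma}.

\begin{lemma}[One translate captures a share of any set]\label{lem:key}
For any Borel sets $A,S\subset\B$, there is a $y\in\B$ with $\gamma\{A\cap(y+2S)\}\ge\gamma(A)^2\gamma(S)^2$.
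\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $t=n\epsilon_n^2$, $S=S_{\epsilon_n}$, $s=\gamma(S)$ and $h=\hat g_n$. The hypothesis says that $e^{-\|h\|_\Hk^2}P(S)\ge e^{-t}$. In particular, $s\ge ZP(S)\ge Ze^{-t}$.

\begin{itemize}
\item \emph{Part (a).} We have $h+S\subset g^*+2S$. If $h$ is $\epsilon_n$-feasible, then \eqref{eq:feas} and \eqref{eq:shift} give
\[
P(g^*+2S)\ge P(h+S)\ge P(S)\,\frac{\gamma(h+S)}{\gamma(S)}\ge P(S)\,e^{-\|h\|_\Hk^2/2}\ge e^{-t}.
\]
If $g^*$ is $2\epsilon_n$-feasible, they give
\[
P(g^*+2S)\ge\frac{P(2S)}{\gamma(2S)}\,\gamma(g^*+2S)\ge P(S)\,\gamma(h+S)\ge se^{-t}\ge Ze^{-2t}.
\]

\item \emph{Part (b).} Put $A_0=\B$ and $A_{j+1}=A_j\setminus(y_j+2S)$, where $y_j$ is given by Lemma \ref{lem:key} for $A_j$ and $S$. The masses $u_j=\gamma(A_j)$ satisfy
\[
u_{j+1}\le u_j(1-s^2u_j)\le\frac{u_j}{1+s^2u_j},\qquad\text{so by induction}\qquad u_j\le\frac1{1+js^2}.
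\]
Let $J=\lfloor e^{Ct}/(Zs^2)\rfloor$, and let $B_n=\B\setminus A_J$ be the union of the first $J$ balls. Then
\[
P(g\notin B_n)\le\frac{u_J}{Z}\le\frac1{Z(J+1)s^2}\le e^{-Ct},
\qquad
N(2\epsilon_n,B_n,\|\cdot\|)\le J\le\frac{e^{(C+2)t}}{Z^3}.
\]
These are \eqref{II} and \eqref{eq:entropy}.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof for Lemma \ref{lem:key}}\label{sec:lemma}

\begin{proof}
For a random pair $(U,V)$ and bounded real functions $F$ and $G$, consider the inequality
\begin{equation}\label{eq:rh}
E\{F(U)^2G(V)^2\}\ \ge\ \{EF(U)\}^2\,\{EG(V)\}^2 .
\end{equation}
It holds when $U,V\in\{-1,1\}$ are fair signs with $E(UV)=1/2$. Indeed, every function of a sign is affine, and
\begin{align*}
E\{(a+bU)^2(c+dV)^2\}&=(a^2+b^2)(c^2+d^2)+2abcd\\
&=a^2c^2+(ad+bc)^2+b^2d^2\ \ge\ a^2c^2 .
\end{align*}
It then holds for any finite number of independent such pairs. To see this, apply it to the last pair with the others held fixed. This replaces $F$ and $G$ by their averages over the last coordinate, and induction finishes the argument. By the central limit theorem, \eqref{eq:rh} holds for bounded continuous $F$ and $G$ when $U,V\sim N(0,I_k)$ are jointly Gaussian with cross-covariance $I_k/2$.

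Let $X$ and $X'$ be independent with law $\gamma$, and put $W=(X-\sqrt3X')/2$, which also has law $\gamma$. For a continuous linear map $L:\B\to\R^k$, the pair $(LX,LW)$ has the law of $(MU,MV)$, where $MM^\top$ is the covariance of $LX$. So \eqref{eq:rh} holds for $(X,W)$ whenever $F$ and $G$ are continuous $[0,1]$-valued functions of finitely many continuous linear functionals. Since $\B$ is separable, these functionals generate its Borel $\sigma$-field, and so $1_A$ and $1_S$ are $L^1(\gamma)$-limits of such functions. Passing to the limit and conditioning on $X'$,
\[
\gamma(A)^2\gamma(S)^2\le\Pr(X\in A,\ W\in S)=E\,\gamma\{A\cap(\sqrt3X'+2S)\}.
\]
Some value $y$ of $\sqrt3X'$ does at least as well as this average.
\end{proof}

\subsection{Proof for Proposition \ref{prop:small}}\label{sec:small}

\begin{proof}
Let $(U,V)$ be the Gaussian pair of Appendix \ref{sec:lemma}. Theorem 1.5 of \citet{nt}, at time $\log2$ and exponents $p=3/4$, $q=-3$, states the following. If $G\ge0$ is even and $0<EG(V)<\infty$, then $T=E\{G(V)^{4/3}\mid U\}$ satisfies $ET^{-3}\le\{EG(V)\}^{-4}$. For $F\ge0$, H\"older's inequality gives $EF(U)\le[E\{F(U)^{4/3}T\}]^{3/4}(ET^{-3})^{1/4}$. Hence
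\[
E\{F(U)^{4/3}G(V)^{4/3}\}\ge\{EF(U)\,EG(V)\}^{4/3}.
\]
Keep the notation of Appendix \ref{sec:main}. Since $S=-S$, the functions approximating $1_S$ in Appendix \ref{sec:lemma} can be symmetrized. So for this $S$, Lemma \ref{lem:key} holds with both exponents equal to $4/3$.

The greedy construction now gives $u_{j+1}\le u_j(1-s^{4/3}u_j^{1/3})$. As $(1-x)^{-1/3}\ge1+x/3$, we get $u_j^{-1/3}\ge1+js^{4/3}/3$, where $0^{-1/3}=\infty$. Taking $J=\lfloor3s^{-4/3}(e^{Ct}/Z)^{1/3}\rfloor$ gives $u_J\le Ze^{-Ct}$, and hence \eqref{II}. Finally,
\[
J\le3Z^{-5/3}e^{(C+4)t/3}\le3Z^{-5/3}e^{5Ct/3}\le e^{2Ct},
\]
by $s\ge Ze^{-t}$, $C\ge1$ and $e^{-Ct}\le Z^5/27$ in turn. This is \eqref{III}.
\end{proof}

\end{document}
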